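\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}\,}
\newcommand{\define}{\triangleq}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\s}{\boldsymbol{s}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\F}{\boldsymbol{\mathcal{F}}}
\newcommand{\qd}{\hfill$\blacksquare$}

\begin{document}

\title{Linear Convergence of Stochastic Sub-Gradient Learning: A Short Proof by a Threshold Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short proof of a theorem of Ying and Sayed on stochastic sub-gradient learning with a constant step-size $\mu$. The theorem states that, for strongly-convex risks with affine-Lipschitz sub-gradients, the best mean risk approaches an $O(\mu)$-neighborhood of the minimum at a linear rate. The proof treats the steady-state bound as a threshold. Either some iterate has already reached the threshold, and there is nothing to prove, or the mean-square error has contracted at every step with no additive term. No weights, summations, or geometric series are needed, and the assumptions, step-size range, rate, and constants are all retained. The argument also shows that, whenever the steady-state term is positive, the transient term can be dropped after $O(\mu^{-1}\log(1/\mu))$ iterations.
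\end{abstract}

\begin{IEEEkeywords}
Stochastic sub-gradient, constant step-size, affine-Lipschitz condition, linear rate, best iterate.
\end{IEEEkeywords}

\section{Introduction}
Non-differentiable convex risks, such as those of SVM and LASSO designs, are often minimized by stochastic sub-gradient iterations. Classical analyses assume that the sub-gradients are bounded, which no strongly-convex risk on $\mathbb{R}^M$ can satisfy. Ying and Sayed \cite{ying} replaced this requirement by an {\em affine-Lipschitz} condition. Their main result \cite[Theorem~1]{ying} shows that a small constant step-size $\mu$ then brings the best mean risk within $O(\mu)$ of the minimum exponentially fast. This work gives a simpler proof of that result.

\subsection{The Role of Weighted Sums}
For smooth risks, such a result can be obtained by bounding the mean-square error and converting it into a risk bound. For non-smooth risks this route gives only $O(\sqrt{\mu})$, because the risk may grow linearly near its minimizer. The usual remedy is to keep the risk inside a one-step error inequality, multiply these inequalities by weights that make them telescope, evaluate the sum of the weights, and bound the smallest risk by the weighted mean.

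This is the method of \cite{ying}, whose proof is the only one we know for the theorem as stated. Weighted sums are also used under related conditions in \cite{lacoste,grimmer,grimmerli}. The most economical constant step-size version we know is that of Stich \cite{stich}, which again telescopes with exponential weights.

\subsection{Contributions and Relation to Prior Literature}
Our proof starts from the standard one-step inequality, which we derive in full, and differs from \cite{ying} in two respects.

First, we remove the summation. The noise term is absorbed by the excess risk at each step for as long as the mean risk stays above its steady-state bound. Once the mean risk reaches that bound, the claim about the best iterate holds forever. The noise therefore never has to be accumulated.

Second, we remove the separate study of the rate $\alpha$. In \cite{ying}, $\alpha>0$ is proved by minimizing a quadratic in $\mu$ and comparing the problem constants through strong monotonicity. We read it off the one-step inequality, which would otherwise force the risk to be bounded.

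Threshold arguments have a long history. It is classical that a sub-gradient step moves closer to the minimizer when the excess cost is large relative to the step-size \cite{polyak,bertsekas}. Nedi\'c and Bertsekas \cite{nedic} used this fact to bound the limiting error under constant step-sizes. Sundhar Ram, Nedi\'c, and Veeravalli \cite[Theorem~3.4]{ram} applied it to mean values, and Dwork {\em et al.} \cite{dwork} give recent entrance-time bounds. These arguments assume bounded sub-gradients, place the threshold strictly above the steady-state bound, and add up a fixed decrease per step, so they do not yield a linear rate. For deterministic Polyak-type step-sizes, a two-case analysis appears in \cite{hazan}, and the contraction under strong convexity appears in \cite[Proposition~2]{twin}. Our contribution is the observation that placing the threshold {\em exactly} at the steady-state bound proves the whole of the theorem in \cite{ying}.

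{\em Notation}: We follow the symbols of \cite{ying}. Random quantities are in boldface, $(\cdot)\tran$ is the transpose, $\|\cdot\|$ is the Euclidean norm, and $\partial J(w)$ is the set of sub-gradients of $J$ at $w$.

\section{Problem Formulation}
Let $J:\mathbb{R}^M\to\mathbb{R}$ be a convex risk with minimizer $w^\star$, and fix a measurable selection $g(w)\in\partial J(w)$. Starting from $\w_0$ with $\Ex\|\w_0\|^2<\infty$, the stochastic sub-gradient algorithm with step-size $\mu>0$ is
\begin{equation}
\w_{j+1}=\w_j-\mu\big(g(\w_j)+\s_{j+1}\big),\quad j\geq0,\label{alg}
\end{equation}
where $\s_{j+1}$ is the gradient noise. The {\em best pocket} iterate $\w_i^{\rm best}$ is an iterate of least mean risk up to time $i$, so that
\begin{equation}
\Ex J(\w_i^{\rm best})=\min_{0\leq j\leq i}\Ex J(\w_j).\label{best}
\end{equation}
We denote the errors and their mean-square values by
\begin{equation}
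\widetilde w\define w^\star-w,\quad \widetilde\w_j\define w^\star-\w_j,\quad b(j)\define\Ex\|\widetilde\w_j\|^2.
\end{equation}

\section{Modeling Conditions}
The following three conditions are those of \cite{ying}.

\begin{assumption}[\sc Gradient noise]\label{a1}
Let $\F_j$ be generated by $\w_0,\ldots,\w_j$. There are $\beta^2,\sigma^2\geq0$ such that, for all $j$,
\begin{align}
\Ex[\s_{j+1}\,|\,\F_j]&=0,\\
\Ex[\|\s_{j+1}\|^2\,|\,\F_j]&\leq\beta^2\|\widetilde\w_j\|^2+\sigma^2.
\end{align}
\end{assumption}

\begin{assumption}[\sc Strong convexity]\label{a2}
There is $\eta>0$ such that, for all $w_1,w_2$ and all $v\in\partial J(w_2)$,
\begin{equation}
J(w_1)\geq J(w_2)+v\tran(w_1-w_2)+\frac{\eta}{2}\|w_1-w_2\|^2.\label{sc}
\end{equation}
\end{assumption}

\begin{assumption}[\sc Affine-Lipschitz sub-gradient]\label{a3}
There are $c,d\geq0$ such that, for all $w_1,w_2$ and all $v\in\partial J(w_2)$,
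\begin{equation}
\|g(w_1)-v\|\leq c\|w_1-w_2\|+d.\label{al}
\end{equation}
\end{assumption}

As in \cite{ying}, we set $e^2\define2c^2$ and $f^2\define2d^2$. The rate and the threshold are
\begin{align}
\alpha&\define1-\mu\eta+\mu^2(e^2+\beta^2),\\
\ell&\define J(w^\star)+\mu(f^2+\sigma^2)/2.
\end{align}

\section{Performance Analysis}

\subsection{A One-Step Bound}
For every $w\in\mathbb{R}^M$, condition (\ref{sc}), and condition (\ref{al}) with $v=0\in\partial J(w^\star)$, give respectively
\begin{align}
g(w)\tran\widetilde w&\leq J(w^\star)-J(w)-\frac{\eta}{2}\|\widetilde w\|^2,\label{inner}\\
\|g(w)\|^2&\leq(c\|\widetilde w\|+d)^2\leq e^2\|\widetilde w\|^2+f^2.\label{norm}
\end{align}
Expanding the first square below and inserting these two bounds, we obtain
\begin{multline}
\|\widetilde w+\mu g(w)\|^2+\mu^2\big(\beta^2\|\widetilde w\|^2+\sigma^2\big)\\
\leq\alpha\|\widetilde w\|^2-2\mu\big(J(w)-\ell\big).\label{point}
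\end{multline}

\subsection{Stability and Convergence}
We now prove \cite[Theorem~1]{ying}. The constant $\xi$, which is left unspecified in the statement there, is given explicitly.

\begin{theorem}[\sc Ying and Sayed]\label{main}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let
\begin{equation}
0<\mu<\frac{\eta}{e^2+\beta^2}.\label{mu}
\end{equation}
Then $\alpha\in(0,1)$ and, with $\xi=\alpha/(2\mu)$, for every $i\geq0$,
\begin{multline}
\Ex J(\w_i^{\rm best})-J(w^\star)\\
\leq\xi\,\alpha^i\,\Ex\|\w_0-w^\star\|^2+\mu(f^2+\sigma^2)/2.\label{result}
\end{multline}
Consequently,
\begin{equation}
\lim_{i\to\infty}\Ex J(\w_i^{\rm best})-J(w^\star)\leq\mu(f^2+\sigma^2)/2.\label{limit}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Condition (\ref{mu}) says that $\alpha<1$. If $\alpha\leq0$, then (\ref{point}) would give $J(w)\leq\ell$ for all $w$, whereas $J$ is unbounded by (\ref{sc}). Hence $\alpha>0$.

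We have $\widetilde\w_{j+1}=\widetilde\w_j+\mu g(\w_j)+\mu\s_{j+1}$. By Assumption~\ref{a1}, $\Ex[\|\widetilde\w_{j+1}\|^2\,|\,\F_j]$ is therefore at most the left-hand side of (\ref{point}) at $w=\w_j$. Taking expectations,
\begin{equation}
b(j+1)+2\mu\big(\Ex J(\w_j)-\ell\big)\leq\alpha\,b(j),\label{step}
\end{equation}
where all terms are finite by induction, since $J\geq J(w^\star)$.

If $\Ex J(\w_j)\leq\ell$ for some $j<i$, then (\ref{result}) holds by (\ref{best}). Otherwise, (\ref{step}) gives $b(j+1)\leq\alpha\,b(j)$ for all $j<i$, and (\ref{step}) at $j=i$ then gives
\begin{equation}
2\mu\big(\Ex J(\w_i)-\ell\big)\leq\alpha\,b(i)\leq\alpha^{i+1}b(0),
\end{equation}
which again implies (\ref{result}). The sequence (\ref{best}) is non-increasing and bounded below, so letting $i\to\infty$ yields (\ref{limit}).
\end{IEEEproof}

The proof of the theorem is complete. The remainder of the article records consequences and comparisons.

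\smallskip
\noindent{\bf Remark \#1}: The proof in \cite{ying} arrives at (\ref{result}) with the time-dependent coefficient
\begin{equation}
\xi_i=\frac{\alpha}{2\mu}\cdot\frac{1-\alpha}{1-\alpha^{i+1}}.
\end{equation}
Since $\max_i\xi_i=\alpha/(2\mu)$, our $\xi$ is the best constant that this expression provides. The coefficient $\xi_i$ can also be recovered without summation. Fix $i$ and let
\[
\delta\define2\mu\big(\Ex J(\w_i^{\rm best})-\ell\big)/(1-\alpha).
\]
By (\ref{step}), $b(j+1)+\delta\leq\alpha\,(b(j)+\delta)$ for all $j\leq i$. Hence $\delta\leq\alpha^{i+1}(b(0)+\delta)$, which rearranges to (\ref{result}) with $\xi_i$ in place of $\xi$.\qd

\smallskip
In the second case of the proof, the mean-square error decays geometrically towards zero. When $\ell>J(w^\star)$, this case cannot persist, and the theorem can be sharpened.

\begin{corollary}[\sc Finite transient]\label{finite}
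Under the conditions of Theorem~\ref{main}, if $\alpha^i b(0)\leq\mu^2(f^2+\sigma^2)/4$, then
\begin{equation}
\Ex J(\w_i^{\rm best})-J(w^\star)\leq\mu(f^2+\sigma^2)/2.\label{exact}
\end{equation}
In particular, if $f^2+\sigma^2>0$ and $b(0)>0$, then (\ref{exact}) holds for all $i\geq0$ with
\begin{equation}
i\geq\frac{1}{1-\alpha}\,\ln\frac{4\,b(0)}{\mu^2(f^2+\sigma^2)}.
\end{equation}
\end{corollary}

\begin{IEEEproof}
As before, we may assume that $\Ex J(\w_j)>\ell$ for all $j<i$, so that $b(i)\leq\alpha^ib(0)$. By (\ref{inner}), (\ref{norm}), and $\mu e^2<\eta$,
\begin{align}
J(w)-J(w^\star)&\leq\frac{\mu}{4}\|g(w)\|^2+\frac{1}{\mu}\|\widetilde w\|^2-\frac{\eta}{2}\|\widetilde w\|^2\nonumber\\
&\leq\frac{\mu f^2}{4}+\frac{1}{\mu}\|\widetilde w\|^2.
\end{align}
Setting $w=\w_i$ and taking expectations gives (\ref{exact}). The last claim follows from $\alpha^i\leq\exp(-(1-\alpha)i)$.
\end{IEEEproof}

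\subsection{Exponential Smoothing}
The corollaries in \cite{ying} concern a computable smoothed iterate. For $\alpha\leq\kappa<1$, it is defined by $S_0=1$, $\bar\w_0=\w_0$, and
\begin{equation}
S_i=\kappa S_{i-1}+1,\qquad S_i\bar\w_i=\kappa S_{i-1}\bar\w_{i-1}+\w_i.
\end{equation}
Here the weights are part of the algorithm. For completeness, we note that the guarantee of \cite{ying} follows from (\ref{step}) by the argument given there, written recursively. Let
\[
V_i\define b(i+1)+2\mu S_i\big(\Ex J(\bar\w_i)-\ell\big).
\]
Convexity gives $S_iJ(\bar\w_i)\leq\kappa S_{i-1}J(\bar\w_{i-1})+J(\w_i)$. Together with (\ref{step}), this yields $V_i\leq\kappa V_{i-1}$, while $V_0\leq\kappa\,b(0)$. Therefore,
\begin{equation}
\Ex J(\bar\w_i)-J(w^\star)\leq\frac{\kappa^{i+1}b(0)}{2\mu S_i}+\mu(f^2+\sigma^2)/2.
\end{equation}

\subsection{Interpretation of Results}
Three points summarize the comparison with earlier proofs.
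\begin{enumerate}
\item[(1)] The only step shared with \cite{ying,stich} is the expansion of the squared error that leads to (\ref{step}). The weighted telescoping sum, its normalization, and the comparison of a minimum with a weighted mean are replaced by a test on the sign of $\Ex J(\w_j)-\ell$.
\item[(2)] Because (\ref{point}) is stated at every point $w$, and not only along the iterates, it also certifies $\alpha>0$. No relation between $\eta$ and $c$ has to be established.
\item[(3)] The proof explains the steady-state term. The quantity $\mu(f^2+\sigma^2)/2$ is an excess risk above which every step contracts the mean-square error by the factor $\alpha$.
\end{enumerate}

\section{Application}
\noindent{\bf Example 1 (SVM problem).} We illustrate the bounds on the SVM risk considered in \cite{ying}:
\begin{equation}
J(w)=\frac{\rho}{2}\|w\|^2+\Ex\max\{0,1-\bgamma\h\tran w\},
\end{equation}
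where $\rho>0$, $\bgamma\in\{\pm1\}$, and $R_h=\Ex\h\h\tran$ is finite. Each step draws an independent sample and uses the estimate $\rho w-\bgamma\h\,\mathbb{I}[\bgamma\h\tran w\leq1]$, whose mean is $g(w)$. The variance of this estimate is at most $\Tr(R_h)$, and the mean hinge loss is Lipschitz with constant $[\Tr(R_h)]^{1/2}$. The assumptions thus hold with
\[
\eta=c=\rho,\quad d=2[\Tr(R_h)]^{1/2},\quad\beta=0,\quad\sigma^2=\Tr(R_h).
\]
Take $\mu<1/(2\rho)$ and $\w_0=0$. Then $\alpha=1-\mu\rho+2\mu^2\rho^2$, and $b(0)\leq2/\rho$ because $\frac{\rho}{2}\|w^\star\|^2\leq J(w^\star)\leq J(0)=1$. Theorem~\ref{main} gives
\begin{equation}
\Ex J(\w_i^{\rm best})-J(w^\star)\leq\frac{\alpha^{i+1}}{\mu\rho}+\frac{9\mu}{2}\Tr(R_h).
\end{equation}
By Corollary~\ref{finite}, the first term can be omitted as soon as $\alpha^i\leq9\rho\mu^2\Tr(R_h)/8$.\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{ying}
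B.~Ying and A.~H. Sayed, ``Performance limits of stochastic sub-gradient learning, Part I: Single agent case,'' arXiv:1511.07902, 2015.

\bibitem{lacoste}
S.~Lacoste-Julien, M.~Schmidt, and F.~Bach, ``A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method,'' arXiv:1212.2002, 2012.

\bibitem{grimmer}
B.~Grimmer, ``Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity,'' {\em SIAM J. Optim.}, vol.~29, no.~2, pp.~1350--1365, 2019.

\bibitem{grimmerli}
B.~Grimmer and D.~Li, ``Some primal-dual theory for subgradient methods for strongly convex optimization,'' arXiv:2305.17323, 2023.

\bibitem{stich}
S.~U. Stich, ``Unified optimal analysis of the (stochastic) gradient method,'' arXiv:1907.04232, 2019.

\bibitem{polyak}
B.~T. Polyak, {\em Introduction to Optimization}. Optimization Software, 1987.

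\bibitem{bertsekas}
D.~P. Bertsekas, {\em Nonlinear Programming}, 2nd ed. Athena Scientific, 1999.

\bibitem{nedic}
A.~Nedi\'c and D.~P. Bertsekas, ``Incremental subgradient methods for nondifferentiable optimization,'' {\em SIAM J. Optim.}, vol.~12, no.~1, pp.~109--138, 2001.

\bibitem{ram}
S.~Sundhar Ram, A.~Nedi\'c, and V.~V. Veeravalli, ``Incremental stochastic subgradient algorithms for convex optimization,'' arXiv:0806.1092, 2008.

\bibitem{dwork}
N.~Dwork, C.~Tsao, J.~Balb\'as, C.~Coleman, and J.~M. Pauly, ``Bounds on the distance of subgradient trajectories to the optimal set,'' arXiv:2611.31773, 2026.

\bibitem{hazan}
E.~Hazan and S.~Kakade, ``Revisiting the Polyak step size,'' arXiv:1905.00313, 2019.

\bibitem{twin}
F.~Abdukhakimov, C.~A. Pham, S.~Horv\'ath, M.~Tak\'a\v{c}, and S.~Hanzely, ``Polyak stepsize: Estimating optimal functional values without parameters or prior knowledge,'' arXiv:2508.17288, 2025.

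\end{thebibliography}
\end{document}
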